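\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\ft}{\mathfrak{t}}
\newcommand{\fv}{\mathfrak{v}}
\newcommand{\fso}{\mathfrak{so}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\en}{end}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator{\arsinh}{arsinh}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

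\title{The Critical Truncation Level for Path Signatures on Lie Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The signature of a path in a Lie group is computed without the Lie bracket, whereas the endpoint of the path depends on it. We determine how many signature levels are needed to locate the endpoint. For paths of length $\ell$ in a compact Lie group or in $SE(d)$, $d\geq3$, with any left-invariant metric, there is a sharp transition at level $M=\kappa\ell$, where $2\kappa$ is the largest spectral radius of $\ad X$ over unit vectors $X$. For a bi-invariant metric, $\kappa^2$ is the maximal sectional curvature. Above this level the endpoint is determined up to an exponentially small error, whose exact exponent we compute. Below it, there are paths with identical truncated signatures and well separated endpoints. We also show that the homotopy class of a loop in $SO(d)$ becomes visible at level $\ell/2$, and we find the critical level for time series on all compact simply connected symmetric spaces, on hyperbolic space, and on positive definite matrices of determinant one.
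\end{abstract}

\section{Introduction}

Many time series take values in a Lie group $G$. \citet{LG} developed the path signature as a feature set for such data: one regards the velocity of a path as a curve in the Lie algebra $\fg$ and takes its iterated integrals. Using the injectivity theorem of \citet{Chen}, they showed that the normalized signature is universal and characteristic. These are properties of the infinite signature, and applications commonly keep only the first $M$ levels.

In Euclidean space, the first level already gives the displacement of a path. On a nonabelian group this is no longer so, and even the most basic features of a time series may be lost by truncation.
\begin{itemize}
\item For a human motion, represented in $SO(3)^k$, one would like to know the final pose.
\item For a rigid body or a chain of frames in $SE(3)$, one would like to know the position and orientation of the last frame relative to the first.
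\item For a loop, one would like to know the homotopy class. \citet[Section 3.6]{LG} point out that the first level is homotopy invariant on a torus, and that semisimple groups have no closed left-invariant $1$-forms to play the same role.
\end{itemize}
The full signature determines all of these. In this paper, we find the level at which the truncated signature begins to do so.

\subsection{Contributions}

Let $G$ be a connected Lie group with a left-invariant Riemannian metric, and let $\widetilde G$ be its universal cover. For a path $\gamma$ in $G$, let $\en(\gamma)\in\widetilde G$ be the endpoint of the lift of $\gamma_0^{-1}\gamma$ that starts at the identity $e$. It records both the displacement and the homotopy class of $\gamma$. We write $|\gamma|$ for the length and $S_M(\gamma)$ for the signature truncated at level $M$.

\begin{definition}
The \emph{endpoint ambiguity} at level $M$ and length $\ell$ is
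\[
\Delta_G(M,\ell)=\sup\big\{\dist(\en(\alpha),\en(\beta)) \,:\, S_M(\alpha)=S_M(\beta),\ |\alpha|\le\ell,\ |\beta|\le\ell\big\}.
\]
\end{definition}

Up to a factor of two, this is the worst-case error of the best estimate of the endpoint from $S_M$, with no restriction on the form of the estimator. Let $\rho(X)$ be the spectral radius of $\ad X$, and set
\[
\kappa=\frac12\max_{|X|=1}\rho(X),\qquad
\eta(x)=\begin{cases}\arcosh(1/x)-\sqrt{1-x^2}& 0<x<1,\\ 0& x\ge1.\end{cases}
\]
The function $\eta$ is continuous, nonincreasing, and positive on $(0,1)$. Our main result is the following.

\begin{theorem}\label{thm:main}
Suppose $G$ is nonabelian and is a finite product of compact connected Lie groups and groups $SE(d)$ with $d\ge3$. Equip $G$ with any left-invariant metric.
\begin{enumerate}
\item If $0<x<1$, then $\displaystyle\lim_{M\to\infty}\frac1M\log\Delta_G(M,xM/\kappa)=-\eta(x)$.
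\item There is $c>0$ such that, for every $x>1$, we have $\Delta_G(M,xM/\kappa)\ge c$ for all large $M$.
\end{enumerate}
\end{theorem}

For a bi-invariant metric, the sectional curvature of an orthonormal pair is $\frac14|[X,Y]|^2$, so its maximum is $\kappa^2$. The critical level is then the length times the square root of the maximal curvature. In this case we have a bound at every level, with no dependence on the dimension.

\begin{theorem}\label{thm:biinv}
Suppose $G$ is compact and nonabelian, with a bi-invariant metric. If $M\ge1$ and $0<\kappa\ell<M+1$, then
\[
\Delta_G(M,\ell)\le\frac2\kappa\arcsin\exp\Big(-(M+1)\,\eta\Big(\frac{\kappa\ell}{M+1}\Big)\Big)<\frac\pi\kappa .
\]
Moreover, the second part of Theorem~\ref{thm:main} holds with $c=\pi/\kappa$.
\end{theorem}

\begin{example}
Measure rotations in radians and give $SO(3)^k$ the product metric. Then $\kappa=1/2$ for every $k$, so one signature level is needed for every two radians of motion. At level $6$, which \citet{LG} use for action recognition, the final pose of a motion of length $4$ is determined, relative to the initial pose, to within $0.005$.
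\end{example}

The next result treats homotopy classes. We give $SO(d)$ the metric $|X|^2=-\frac12\tr X^2$.

\begin{theorem}\label{thm:homotopy}
Let $d\ge3$. Two loops in $SO(d)$ of length less than $2(M+1)$ with the same $S_M$ are homotopic. For every $\epsilon>0$ and all large $M$, there are two nonhomotopic loops of length at most $(2+\epsilon)M$ with the same $S_M$.
\end{theorem}

\citet{LG} close by proposing signatures for time series on manifolds. On a Riemannian manifold $N$ with base point $o$, one natural choice is to parallel transport the velocity back to $T_oN$ along the path and take iterated integrals there. Using this signature, define $\Delta_N(M,\ell)$ as above for paths starting at $o$. Let
\[
\zeta(x)=x+\sqrt{1+x^2}-\arsinh(1/x),
\]
an increasing function on $(0,\infty)$ whose zero is $x_*=0.4477\ldots$.

\begin{theorem}\label{thm:symm}
Let $N$ be a simply connected symmetric space, let $K$ be the largest absolute value of its sectional curvature, and put $\kappa=\sqrt K/2$.
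\begin{enumerate}
\item If $N$ is compact, both conclusions of Theorem~\ref{thm:main} hold for $\Delta_N$.
\item If $N$ is a real hyperbolic space or $SL_d(\R)/SO(d)$, then $\frac1M\log\Delta_N(M,xM/\kappa)\to\zeta(x)$ for $0<x<x_*$, and $\Delta_N(M,xM/\kappa)\to\infty$ for $x>x_*$.
\end{enumerate}
\end{theorem}

For the upper bounds, we multiply the velocity by a complex number $\lambda$, so that the endpoint becomes an entire curve in the complexified group. We then control its conjugacy class by a plurisubharmonic function with a pole at the identity and slow growth. For the lower bounds, we use Lissajous curves. Their signatures vanish exactly up to a prescribed level, and their developments pass through a resonance as soon as the length exceeds the critical value.

\subsection{Previous and related work}

\citet{Chen} proved that the signature determines a piecewise regular path in a Lie group up to tree-like equivalence. \citet{HL} extended the Euclidean statement to paths of finite length. They also obtained quantitative versions by developing a scaled path into a matrix group and bounding the tail of the resulting series by factorial decay. This is the closest precedent for our upper bounds. Applied to $SO(3)$ through unit quaternions, it locates the endpoint once $M$ exceeds $(2.718\ldots)\,\ell/2$, and it gives no lower bound.

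Signature kernels were introduced by \citet{KO}, and their universal and characteristic properties are due to \citet{CO} in the Euclidean case. The Lie group signature has since been used to study the geometry of compact groups \citep{LW} and to compare protein backbones in $SE(3)$ \citep{FS}. \citet{Hor} obtain optimal $L^2$ rates for approximating smooth functionals of diffusions by linear functionals of $S_M$. Our problem allows nonlinear functions of $S_M$. A lower bound therefore requires two paths whose truncated signatures coincide, and in general the sharp upper bound is not attained by linear approximation of matrix coefficients (Section~\ref{ssec:linear}). We are not aware of an earlier determination of the critical level for any of the groups or spaces above.

Several ingredients come from other fields. Lemma~\ref{lem:liss} is a smooth variant of the universality of the dynamical decoupling sequence of \citet{Uhrig}, which is due to \citet{YL}; see \citet{UL} for a detailed proof and \citet{Zeng} for related smooth pulses. The frequency count in its proof comes from that literature, and Bessel functions already occur in Uhrig's analysis. The resonance is a Landau--Zener crossing \citep{Zener}, which we treat by the usual integration by parts of adiabatic theory \citep{Kato}. The link between plurisubharmonic poles and Seshadri constants is due to \citet{Dem}. Lemma~\ref{lem:psh} plays a role similar to the period bound of \citet{Laz96} for abelian varieties. Toric Seshadri constants are estimated in general by \citet{Ito} and \citet{AI}; we need the sharp lower bound for root polytopes, and prove it here.

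\medskip
In Section~\ref{sec:null}, we reformulate the problem and collect two facts from function theory. We prove upper bounds in Section~\ref{sec:upper} and construct the extremal paths in Section~\ref{sec:lower}. In Section~\ref{sec:threshold}, we combine them to prove the theorems. Two computations are deferred to the appendices.

\subsection{Notation}

Paths are piecewise $C^1$, and $\gamma'_t\in\fg$ denotes the velocity after left translation to the identity. The $m$th level of the signature is $\int_{t_1<\dots<t_m}\gamma'_{t_1}\otimes\dots\otimes\gamma'_{t_m}\,dt$. We write $\alpha*\beta$ for concatenation, with $\beta$ translated to begin where $\alpha$ ends, and $\alpha^{-1}$ for reversal. A homomorphism and its differential are denoted by the same letter, and $\|\cdot\|$ is the operator norm. Subharmonic functions may be identically $-\infty$. The \emph{spectral length} of a path is
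\[
\Lambda(\gamma)=\int\rho(\gamma'_t)\,dt\le2\kappa|\gamma|.
\]

\section{Null paths and complex scaling}\label{sec:null}

\subsection{Null paths}

\begin{definition}
A path $\gamma$ is \emph{$M$-null} if $S_M(\gamma)=1$.
\end{definition}

Both $S_M$ and $\en$ turn concatenation into multiplication and reversal into inversion. Every path of length at most $2\ell$ can be written as $\alpha^{-1}*\beta$ with $|\alpha|,|\beta|\le\ell$. Hence
\begin{equation}\label{eq:null}
\Delta_G(M,\ell)=\sup\{\dist(e,\en(\gamma)):\gamma\text{ is $M$-null},\ |\gamma|\le2\ell\}.
\end{equation}
If $\gamma$ is $M$-null, then so is $\beta*\gamma*\beta^{-1}$. So is any path, in any Lie group, whose velocity is a fixed linear image of $\gamma'$.

Suppose that $G$ is compact and simply connected, with complexification $G_\C$. For $\lambda\in\C$, let $g(\lambda)\in G_\C$ be the final value of the solution of $\frac{d}{dt}h=h\cdot\lambda\gamma'_t$ starting at $e$. For $\lambda\ge0$, this is the endpoint of the Lie algebra scaling of \citet{LG}. In a representation $\varphi$, the coefficient of $\lambda^m$ in $\varphi(g(\lambda))$ is a linear image of the $m$th level of the signature. Thus $g$ is entire, and
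\begin{equation}\label{eq:vanish}
\varphi(g(\lambda))=I+O(\lambda^{M+1})\quad\text{if $\gamma$ is $M$-null.}
\end{equation}
We also use the standard estimate for a matrix equation $\frac d{dt}h=hB_t$, $h_0=I$:
\begin{equation}\label{eq:growth}
\log\|h_1\|\le\int_0^1\big(\text{largest eigenvalue of }\tfrac12(B_t+B_t^*)\big)\,dt .
\end{equation}
For unitary $\varphi$, it gives $\log\|\varphi(g(\lambda))\|\le|\Im\lambda|\int\|\varphi(\gamma'_t)\|\,dt$.

\subsection{Two lemmas from function theory}

On $D=\C\setminus\{w\in\R:|w|\ge1\}$, define
\[
\Psi(w)=\log\left|\frac{w}{1+\sqrt{1-w^2}}\right|+\Re\sqrt{1-w^2},
\]
using the principal square root. This is the exponent in Kapteyn's inequality for Bessel functions. It is harmonic on $D\setminus\{0\}$, equals $\log|w|+O(1)$ near $0$, and extends continuously by $0$ to the two slits. Since $\Re\sqrt{1-w^2}\ge|\Im w|$, we have $\Psi(w)\ge|\Im w|-O(1)$ away from $0$. For $x>0$,
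\[
\Psi(\pm x)=-\eta(x),\qquad\Psi(\pm ix)=\zeta(x)-x .
\]

\begin{lemma}\label{lem:PL}
Let $\tau,n>0$. Suppose $U$ is subharmonic on $\C$, that $U(\lambda)\le\tau|\Im\lambda|$, and that $U(\lambda)\le n\log|\lambda|+O(1)$ near $0$. Then $U(1)\le-n\eta(\tau/n)$.
\end{lemma}
\begin{proof}
The function $U(nw/\tau)-n\Psi(w)$ is subharmonic and bounded above on $D\setminus\{0\}$, and its upper limits on the slits are nonpositive. The maximum principle for functions bounded above permits the two exceptional boundary points $0$ and $\infty$, so the function is nonpositive. Take $w=\tau/n$ if $\tau<n$. Otherwise the claim is part of the hypothesis.
\end{proof}

\begin{lemma}\label{lem:bern}
Let $n\ge2$ be an integer, and let $F$ be an entire matrix function with $\|F(\delta)\|\le e^{C(n+|\delta|)}$. Then
\[
\|F'(0)\|\le n\Big(\max_{-1\le\delta\le1}\|F(\delta)\|+e^{2Cn}n^{-n}\Big).
\]
\end{lemma}
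\begin{proof}
By Cauchy's estimate on $|\delta|=n$, the Taylor polynomial $P$ of degree $n$ is within $e^{2Cn}n^{-n}$ of $F$ on $[-1,1]$. Now apply Bernstein's inequality $\|P'(0)\|\le n\max_{[-1,1]}\|P\|$.
\end{proof}

\section{Upper bounds on compact groups}\label{sec:upper}

In this section, $G$ is compact and simply connected. Fix a maximal torus $T$ with Lie algebra $\ft$, Weyl group $W$, root system $R$, and coroot lattice $Q\subset\ft$. We write points of $T_\C=(\ft\oplus i\ft)/2\pi Q$ as $z=v+iy$. The characters of $T_\C$ are the functions $e^{i\mu(z)}$, where $\mu$ is a \emph{weight}, that is, a linear form that is integral on $Q$. On $\ft$ we have $\rho(y)=\max_{\nu\in R}|\nu(y)|$. Note that
\begin{equation}\label{eq:coroot}
\rho(\xi)\ge2\qquad\text{for all nonzero }\xi\in Q .
\end{equation}
Indeed, write $\xi=\sum\nu_j^\vee$ as a sum of as few coroots as possible. No two of them have negative inner product, since their sum would be a coroot or zero. Hence $\nu_1(\xi)\ge2$.

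\subsection{Reduction to the maximal torus}

For a path $\gamma$, choose $z(\lambda)=v(\lambda)+iy(\lambda)\in T_\C$ conjugate to the semisimple part of $g(\lambda)$. It is unique up to $W$.

\begin{proposition}\label{prop:transfer}
Let $u$ be a $W$-invariant plurisubharmonic function on $T_\C$ such that $e^u$ is continuous and $u(z)\le\log|z|+O(1)$ near $0$. If $\gamma$ is $M$-null, then $U(\lambda)=u(z(\lambda))$ is subharmonic on $\C$, and $U(\lambda)\le(M+1)\log|\lambda|+O(1)$ near $0$. Furthermore,
\[
\rho(y(\lambda))\le\Lambda(\gamma)\,|\Im\lambda|,
\]
and for a bi-invariant metric, $|y(\lambda)|\le|\gamma|\,|\Im\lambda|$.
\end{proposition}
\begin{proof}
Let $\chi:G_\C\to\C^{r}$ be given by the characters of the fundamental representations. It depends only on the semisimple part, and its restriction to $T_\C$ is a finite surjective map whose fibres are the $W$-orbits \citep[\S6]{Stein}. Thus $u=\bar u\circ\chi$ on $T_\C$, with $e^{\bar u}$ continuous. The function $\bar u$ is plurisubharmonic off the branch hypersurface, and hence everywhere by removal of singularities. So $U=\bar u\circ\chi\circ g$ is subharmonic.

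By \eqref{eq:vanish}, near $0$ we have $g(\lambda)=\exp Z(\lambda)$ with $Z(\lambda)=O(\lambda^{M+1})$. We may take for $z(\lambda)$ a conjugate of the semisimple part of $Z(\lambda)$. Then $\max_\nu|\nu(z(\lambda))|$ is the spectral radius of $\ad Z(\lambda)$, which gives the bound near $0$.

The spectral radius of $\Ad g(\lambda)$ is $e^{\rho(y(\lambda))}$, and $\|\ad X\|=\rho(X)$ for an invariant inner product. The first growth bound therefore follows from \eqref{eq:growth}. For the second, any weight $\mu$ is an extreme weight of an irreducible representation $\varphi$, and $\|\varphi(X)\|\le|\mu||X|$. Since $\varphi(g(\lambda))$ has an eigenvalue of modulus $e^{-\mu(y(\lambda))}$, we obtain $-\mu(y(\lambda))\le|\mu||\gamma||\Im\lambda|$. The directions of weights are dense, and the claim follows.
\end{proof}

It remains to find functions $u$ that grow as slowly as possible.

\subsection{Bi-invariant metrics}

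In one variable, $\log|\sin(z/2)|=\frac12\log\big(\frac12(\cosh y-\cos v)\big)$. The same formula works in all dimensions if $v$ and $y$ are replaced by their norms.

\begin{lemma}\label{lem:psh}
The function $\Phi(v+iy)=\log\big(\cosh|y|-\cos\min(|v|,\pi)\big)$ is plurisubharmonic on $\C^m$ for every $m$.
\end{lemma}
\begin{proof}
We may assume $m\ge2$. Put $r=|v|$ and $s=|y|$. For $r>\pi$, the function is convex in $y$ and independent of $v$. The gradient is locally Lipschitz across $r=\pi$, so that hypersurface contributes nothing to the distributional Hessian. In the region $r<\pi$, the function is smooth except at the origin, where it tends to $-\infty$. It therefore suffices to check the complex Hessian for $0<r<\pi$ and $s>0$. Set
\[
c=\cos r,\quad C=\cosh s,\quad a=\frac{\sin r}r,\quad b=\frac{\sinh s}s,\quad F=C-c,\quad E=1-cC .
\]
Then
\[
\frac{\Phi_r}r=\frac aF,\qquad\frac{\Phi_s}s=\frac bF,\qquad\Phi_{ss}=-\Phi_{rr}=\frac E{F^2},\qquad\Phi_{rs}^2=\frac{F^2-E^2}{F^4}.
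\]
Choose a real plane containing $v$ and $y$. Four times the complex Hessian is $\Phi_{vv}+\Phi_{yy}+i(\Phi_{vy}-\Phi_{yv})$. It is block diagonal for this plane and its complement, and on the complement it is the positive scalar $(a+b)/F$. Let $p$ and $q$ be obtained by rotating $v/r$ and $y/s$ through a right angle in the plane. Since $\Phi_{rr}+\Phi_{ss}=0$, the block on the plane is
\[
\frac{aF+E}{F^2}\,pp^\top+\frac{bF-E}{F^2}\,qq^\top+i\Phi_{rs}(pq^\top-qp^\top).
\]
The first two coefficients have positive sum. So the block is positive semidefinite provided that $(aF+E)(bF-E)\ge F^2-E^2$, or equivalently $(ab-1)F+(b-a)E\ge0$. As $F\pm E=(1\mp c)(C\pm1)$, this is in turn equivalent to
\[
\frac{(b-1)(C+1)}{(b+1)(C-1)}\ \ge\ \frac{(1-a)(1+c)}{(1+a)(1-c)} .
\]
The left side is at least $1/3$ and the right side is at most $1/3$. Indeed, these two claims say that
\[
\sinh s\,(2+\cosh s)-s(1+2\cosh s)\ge0,\qquad\sin r\,(2+\cos r)-r(1+2\cos r)\ge0 .
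\]
Both expressions vanish at $0$, and their derivatives $2\sinh s\,(\sinh s-s)$ and $2\sin r\,(r-\sin r)$ are nonnegative.
\end{proof}

\begin{proposition}\label{prop:biinv}
Suppose the metric is bi-invariant, $\gamma$ is $M$-null, $|\gamma|\le2\ell$, and $0<\kappa\ell<n=M+1$. Then $\dist(e,\en(\gamma))\le\frac2\kappa\arcsin e^{-n\eta(\kappa\ell/n)}$.
\end{proposition}
\begin{proof}
By \eqref{eq:coroot}, nonzero vectors of $2\pi Q$ have length at least $2\pi/\kappa$. The open balls of radius $\pi/\kappa$ around the points of $2\pi Q$ are therefore disjoint. Define
\[
u(v+iy)=\frac12\log\Big(\sinh^2\frac{\kappa|y|}2+\sin^2\frac{\min(\kappa\dist(v,2\pi Q),\pi)}2\Big).
\]
Away from its poles, $u$ has a locally Lipschitz gradient. Over each ball, and over the complement of their union, it agrees up to constants with a rescaled translate of $\Phi$. Hence $u$ satisfies the hypotheses of Proposition~\ref{prop:transfer}. Also $u\le\log\cosh(\kappa|y|/2)\le\kappa|y|/2$, so $U(\lambda)\le\kappa\ell|\Im\lambda|$. Lemma~\ref{lem:PL} gives $U(1)\le-n\eta(\kappa\ell/n)<0$. Finally, $y(1)=0$ and $\dist(e,\en(\gamma))\le\dist(v(1),2\pi Q)$.
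\end{proof}

\subsection{Left-invariant metrics}

For other metrics we need a bound in terms of the spectral length alone. We replace the explicit function $\Phi$ by one obtained from algebraic geometry. The input is the following inequality, which is proved in Appendix~\ref{apx:roots}.

\begin{lemma}\label{lem:roots}
Suppose $R$ is irreducible, and let $\fv\ne0$ be a subspace of $\ft$ spanned by vectors of $Q$. There are weights $\mu_1,\dots,\mu_k$, $k\geq 1$, none vanishing identically on $\fv$, such that
\[
\frac1k\sum_{j=1}^k|\mu_j(y)|\le\frac12\rho(y)\qquad\text{for all }y\in\fv .
\]
\end{lemma}

\begin{proposition}\label{prop:spectral}
Fix a Riemannian metric on $G$ and $0<s<4$. There is a constant $C$ such that, for every $M$ and every nonconstant $M$-null path $\gamma$,
\[
\dist(e,\en(\gamma))\le C\exp\Big(-n\,\eta\Big(\frac{\Lambda(\gamma)}{sn}\Big)\Big),\qquad n=M+1 .
\]
\end{proposition}
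\begin{proof}
By treating each simple factor separately and increasing $s$, we may assume that $R$ is irreducible and $s$ is rational. Let $\Pi$ be the convex hull of $R$, a lattice polytope for the weight lattice. It defines a projective toric variety $Y\supset T_\C$ and an ample, globally generated line bundle $\cL$. The sections of $\cL^k$ are the linear combinations of the characters $e^{i\mu}$ with $\mu\in k\Pi$.

We claim that an irreducible curve $\Gamma\subset Y$ of multiplicity $m\geq1$ at the identity satisfies $\cL\cdot\Gamma\ge4m$. For each point $p$ of the normalization of $\Gamma$, define $y_p\in Q$ by $\mu(y_p)=\operatorname{ord}_p e^{i\mu}$. Only finitely many $y_p$ are nonzero, and they span a subspace $\fv\ne0$. Since the characters in $\Pi$ generate $\cL$,
\[
\cL\cdot\Gamma=-\sum_p\min_{\mu\in\Pi}\mu(y_p)=\sum_p\rho(y_p).
\]
If a weight $\mu$ does not vanish on $\fv$, then $e^{i\mu}$ is a nonconstant rational function on the normalization, of degree $\frac12\sum_p|\mu(y_p)|$. It takes the value $1$ with total multiplicity at least $m$ over the identity. Thus $\sum_p|\mu(y_p)|\ge2m$. Averaging over the weights in Lemma~\ref{lem:roots} proves the claim.

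Let $b$ be the blow-up of $Y$ at the identity, a smooth point, with exceptional divisor $Z$. The class $b^*\cL-tZ$, $t\ge0$, is nef exactly when $t\le\inf_\Gamma(\cL\cdot\Gamma)/\operatorname{mult}\Gamma$ \citep[Proposition 5.1.5]{Laz}. It is therefore nef for $t=4$. It is ample for small $t>0$, and hence by convexity it is ample for $t=s$. Choose $k$ such that $ks$ is an integer and $k(b^*\cL-sZ)$ is globally generated. Generating sections give sections $f_1,\dots,f_J$ of $\cL^k$ which have no common zero in $T_\C$ except the identity, and for which $\max_j|f_j(z)|$ is comparable to $|z|^{ks}$ near the identity. Each $f_j$ is $O(e^{k\rho(y)})$. For a suitable constant $C_0$, the function
\[
u(z)=\frac1{ks}\log\max_{j,\ w\in W}|f_j(wz)|-C_0
\]
therefore satisfies the hypotheses of Proposition~\ref{prop:transfer} and $u\le\rho(y)/s$. On $T$, the function $e^u$ is comparable to the distance from the identity, and all Riemannian distances on $G$ are comparable to a bi-invariant one. Apply Lemma~\ref{lem:PL} with $\tau=\Lambda(\gamma)/s$.
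\end{proof}

\section{Short null paths}\label{sec:lower}

In this section, we construct null paths in $SU(2)$ which match these bounds.

\subsection{Lissajous curves}

\begin{lemma}\label{lem:liss}
The loop $\xi(\theta)=(\cos\theta,\sin n\theta)$, $-\pi\le\theta\le\pi$, in $\R^2$ is $n$-null.
\end{lemma}
\begin{proof}
Suppose the first nonzero positive level $P$ of the signature has degree $m\le n$. Moving the base point of a loop conjugates its signature, and so does not change $P$. The coefficient of a word $(i_1,\dots,i_m)$ is thus
\[
P^{i_1\dots i_m}=\int_{-\pi<\theta_1<\dots<\theta_m<\pi}\ \prod_{j=1}^m(\xi^{i_j})'(\theta_j+c)\,d\theta\qquad\text{for every }c\in\R .
\]
Negating the second coordinate reverses the loop, which inverts the signature and negates $P$. Hence the coefficient vanishes unless the letter $2$ occurs an odd number of times. In that case, the integrand is a trigonometric polynomial in $c$, each of whose frequencies is within $m-1<n$ of an odd multiple of $n$. Averaging over $c$ gives zero. So $P=0$, a contradiction.
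\end{proof}

\subsection{Development in $SU(2)$}

Let $\sigma_1,\sigma_2,\sigma_3$ be the Pauli matrices. The basis $e_j=-i\sigma_j/2$, taken to be orthonormal, identifies $\mathfrak{su}(2)$ with $\R^3$ and the bracket with the cross product. Put
\[
\Omega(\theta)=a\sin\theta\,e_3+\delta\cos n\theta\,e_1 .
\]
Let $\gamma_{a,\delta}$ be the path on $[-\pi,\pi]$ with velocity $-\Omega$. It is $n$-null by Lemma~\ref{lem:liss}. It rotates about $e_3$ at speed $a|\sin\theta|$ and has a transverse oscillation of frequency $n$. When $a>n$, the rotation speed crosses this frequency, and a comparatively weak oscillation reverses the axis. The following precise statement is proved in Appendix~\ref{apx:adiabatic}.

\begin{lemma}\label{lem:adiabatic}
Fix $1<x_1<x_2$ and $\theta_1\in(0,\pi/2)$ with $x_1\sin\theta_1>1$. Let $\delta=n^{3/5}$, and let $w'=\Omega\times w$ with $w(0)=e_3$. Then $w(\theta)\to-e_3$ as $n\to\infty$, uniformly for $a\in[x_1n,x_2n]$ and $\theta\in[\theta_1,\pi/2]$.
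\end{lemma}

A winding number argument turns this approximate statement into an exact one.

\begin{lemma}\label{lem:minus}
Fix $1<x_1<x_2$. For all large even $n$, there is a point $(a,\delta)$ in the rectangle $[x_1n,x_2n]\times[0,n^{3/5}]$ with $\en(\gamma_{a,\delta})=-I$.
\end{lemma}
\begin{proof}
Let $\frac d{d\theta}V=-V\Omega$ with $V(0)=I$. Since $\Omega(-\theta)=-\sigma_3\Omega(\theta)\sigma_3$, we have $V(-\theta)=\sigma_3V(\theta)\sigma_3$, and so
\[
\en(\gamma_{a,\delta})=V(-\pi)^{-1}V(\pi)=\sigma_3V(\pi)^{-1}\sigma_3V(\pi).
\]
This equals $-I$ if the entry $A(a,\delta)=V(\pi)_{11}$ is zero. Suppose that $A$ has no zero on the rectangle. Then the total change in its argument around the boundary is zero. We estimate this change side by side.

\emph{The bottom.} Here $A(a,0)=e^{ia}$, so $\partial_a\arg A=1$.

\emph{The top.} Choose $\theta_1$ as in Lemma~\ref{lem:adiabatic}. The vector $w=\Ad(V^{-1})e_3$ solves the equation in that lemma, and $w_3=|V_{11}|^2-|V_{12}|^2$. The matrices $\Omega(\theta)$ are symmetric, and $\Omega(\pi-\theta)=\Omega(\theta)$ because $n$ is even. Hence $V(\pi)=V(\pi/2)V(\pi/2)^\top$, and
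\[
|A|=|V(\pi/2)_{11}^2+V(\pi/2)_{12}^2|\ge|w_3(\pi/2)|\to1 .
\]
In particular $V(\pi)_{21}\to0$. Next, $\partial_aV(\pi)=ZV(\pi)$, where $Z=-\int_0^\pi\sin\theta\,\Ad(V(\theta))e_3\,d\theta$ is bounded and $Z_{11}=\frac i2\int_0^\pi w_3\sin\theta\,d\theta$. We have $w_3\le1$ everywhere and $w_3\to-1$ on $[\theta_1,\pi/2]$. Therefore, uniformly in $a$,
\[
\partial_a\arg A=\frac12\int_0^\pi w_3\sin\theta\,d\theta+o(1)\le1-\cos\theta_1+o(1).
\]

\emph{The vertical sides.} For fixed $a$, the function $\Re(e^{-ia}A(a,\delta))$ of real $\delta$ extends to an entire function $f$ with $f(0)=1$, and $|f(\delta)|\le e^{|\delta|}$ by \eqref{eq:growth}. By Jensen's formula, $f$ has $O(n^{3/5})$ zeros in $[0,n^{3/5}]$. The argument of $A$ changes by at most $\pi$ on each of the intervals into which these zeros divide the side, and so by $O(n^{3/5})$ in all.

The total change is thus at least $(\cos\theta_1-o(1))(x_2-x_1)n-O(n^{3/5})$. This is positive for large $n$, a contradiction.
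\end{proof}

\begin{proposition}\label{prop:su2}
Let $0<x\le1$ and $\epsilon>0$. Let $\mathcal B_M$ be the ball of radius $e^{-M(\eta(x)+\epsilon)}$ about $I\in SU(2)$ if $x<1$, and let $\mathcal B_M=SU(2)$ if $x=1$. For all large $M$, every element of $\mathcal B_M$ is the endpoint of an $M$-null path with velocity $f_3e_3+f_1e_1$, where
\[
\int|f_3|\le(4x+\epsilon)M,\qquad\int|f_1|\le\epsilon M .
\]
\end{proposition}
\begin{proof}
For $\gamma_{a,\delta}$, the two integrals are $4a$ and $4|\delta|$, and $\en(\gamma_{a,0})=I$. The conjugacy classes of $SU(2)$ are the spheres about $I$. Any conjugation can be carried out by a path of bounded length in the directions $e_3$ and $e_1$, using Euler angles. By shrinking $\delta$ and conjugating, we therefore reach every element at least as close to $I$ as $\en(\gamma_{a,\delta})$, at an extra cost $O(1)$ in the integrals.

For $x=1$, apply Lemma~\ref{lem:minus} with $n\in\{M,M+1\}$ even and $x_2$ close to $1$. For $x<1$, take $n=M$, $a=xn$, and $F(\delta)=\en(\gamma_{a,\delta})-I$. This function is entire, $\|F(\delta)\|\le1+e^{2|\delta|}$, and
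\[
F'(0)=-\int_{-\pi}^\pi\cos n\theta\ \Ad\big(e^{a(1+\cos\theta)e_3}\big)e_1\,d\theta .
\]
Identifying the span of $e_1$ and $e_2$ with $\C$, we find
\[
\|F'(0)\|=\frac12\Big|\int_{-\pi}^\pi e^{ia\cos\theta}\cos n\theta\,d\theta\Big|=\pi|J_n(xn)|=e^{-n\eta(x)+O(\log n)},
\]
by Debye's asymptotic formula for the Bessel function \citep[10.19.3]{NIST}. Lemma~\ref{lem:bern} gives $\delta\in[-1,1]$ with $\|F(\delta)\|\ge e^{-n\eta(x)-O(\log n)}$.
\end{proof}

\section{The critical level}\label{sec:threshold}

\subsection{Compact groups and rigid motions}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:biinv}]
We use \eqref{eq:null} throughout. First let $G$ be compact. Then $\widetilde G$ is the product of a vector group and a compact simply connected group, and the product is orthogonal if the metric is bi-invariant. The endpoint of a $1$-null path has trivial vector component. The inequality in Theorem~\ref{thm:biinv} is therefore Proposition~\ref{prop:biinv}. For any left-invariant metric, $|\gamma|\le2xM/\kappa$ implies $\Lambda(\gamma)\le4xM$. Letting $M\to\infty$ and then $s\to4$ in Proposition~\ref{prop:spectral} gives
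\begin{equation}\label{eq:upper}
\dist(e,\en(\gamma))\le e^{-M\eta(x)+o(M)}
\end{equation}
for $x<1$, uniformly over such $M$-null paths.

For the lower bounds, choose a unit vector $X$ with $\rho(X)=2\kappa$, a maximal abelian subalgebra containing it, and a root $\nu$ with $\nu(X)=2\kappa$. Let $\iota:SU(2)\to\widetilde G$ be the corresponding root homomorphism, so that $\iota(e_3)=\nu^\vee/2$. The vector $X/2\kappa-\iota(e_3)$ is annihilated by $\nu$, and hence commutes with the image of $\iota$. Given a path from Proposition~\ref{prop:su2} with endpoint $g$, consider the path in $G$ with velocity
\[
f_3\,\frac X{2\kappa}+f_1\,\iota(e_1).
\]
It is $M$-null and has length at most $(2x/\kappa+O(\epsilon))M$. Its endpoint is $\iota(g)$, because $\int f_3=0$. As $\iota$ is an immersion and $\eta$ is continuous, using this construction with slightly smaller values of $x$ matches \eqref{eq:upper}. Using it with $x=1$ proves the second part of Theorem~\ref{thm:main}, with $c=\dist(e,\iota(-I))$. Here $\iota(-I)=\exp(\pi\nu^\vee)$ has order exactly two, since coroots are primitive in $Q$. For a bi-invariant metric, geodesics from $e$ are one-parameter subgroups. If $\exp Y=\iota(-I)$, then $2Y$ is conjugate to a nonzero vector of $2\pi Q$, so $c\ge\pi/\kappa$ by \eqref{eq:coroot}.

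Now allow factors $SE(d)$. For an infinitesimal motion $(A,b)$, the operator $\ad(A,b)$ is block triangular with diagonal blocks $\ad A$ and $A$. For $d\ge3$, the spectral radius of $A$ is at most that of $\ad A$, so $\rho(A,b)=\rho(A)$. Forgetting the translations thus maps $G$ onto a compact group which, with the quotient metric, has the same $\kappa$. Null paths lift through a linear isometric section of the map of Lie algebras. This gives the lower bounds.

The compact case also gives \eqref{eq:upper} for all components except the translations. Let $(A_t,b_t)$ be the velocity of $\gamma$ in a factor $SE(d)$, and let $I+F(\delta)$ be the endpoint in $SO(d+1)$ of the path with velocity
\[
\begin{pmatrix}A_t&\delta b_t/M\\-\delta b_t^\top/M&0\end{pmatrix}.
\]
This path is $M$-null. At $\delta=0$, its adjoint operator again has blocks $\ad A_t$ and $A_t$. Since $\rho$ is a norm on $\fso(d+1)$, its spectral length is at most $4xM+O(1)$ for $\delta\in[-1,1]$. Proposition~\ref{prop:spectral} gives $\|F(\delta)\|\le e^{-M\eta(x)+o(M)}$ on this interval. Also, $F$ is entire with $\|F(\delta)\|\le2e^{C|\delta|}$ by \eqref{eq:growth}. By Lemma~\ref{lem:bern}, $\|F'(0)\|\le e^{-M\eta(x)+o(M)}$. If $h_t$ is the rotation part of $\gamma_0^{-1}\gamma_t$, the upper right block of $MF'(0)$ is $\int h_tb_t\,dt$. This is the translation part of the endpoint, so \eqref{eq:upper} holds for it too.
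\end{proof}

\subsection{Homotopy classes}

\begin{proof}[Proof of Theorem~\ref{thm:homotopy}]
Suppose two loops have length at most $\ell<2(M+1)$ and the same $S_M$, and are not homotopic. They give an $M$-null path $\gamma$ with $|\gamma|\le2\ell$ and $\en(\gamma)=-1\in\mathrm{Spin}(d)$. Let $\varphi$ be the spin representation, of dimension $m=2^{\lfloor d/2\rfloor}$, and put
\[
U(\lambda)=\frac1m\log\Big|\det\frac{I-\varphi(g(\lambda))}2\Big| .
\]
The eigenvalues of $i\varphi(X)$ are the numbers $\frac12(\pm y_1\pm\dots\pm y_{\lfloor d/2\rfloor})$, where $\sum y_j^2=|X|^2$. By the Cauchy--Schwarz inequality, the positive ones sum to at most $m|X|/4$. Hence, by \eqref{eq:growth}, every exterior power of $\varphi(g(\lambda))$ has norm at most $e^{m\ell|\Im\lambda|/2}$. Expanding the determinant in the traces of these powers, whose dimensions sum to $2^m$, gives $U(\lambda)\le\frac\ell2|\Im\lambda|$. By \eqref{eq:vanish}, Lemma~\ref{lem:PL} applies with $n=M+1$, and $U(1)<0$. But $\varphi(g(1))=-I$, so $U(1)=0$. This proves the first claim.

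Conversely, Proposition~\ref{prop:su2} gives an $M$-null path $\alpha^{-1}*\beta$ in $SO(3)$ with endpoint $-I\in SU(2)$, where $\alpha$ and $\beta$ start at the identity and have length at most $(2+\epsilon/2)M$. They end at the same rotation. Closing both with the same geodesic, of length at most $\pi$, gives nonhomotopic loops with the same $S_M$. The inclusion $SO(3)\subset SO(d)$ preserves lengths and is an isomorphism on fundamental groups.
\end{proof}

For $d\ge4$ we have $\kappa=1/\sqrt2$. The homotopy class thus appears at level $\ell/2$, strictly before the endpoint does.

\subsection{Symmetric spaces}

\begin{proof}[Proof of Theorem~\ref{thm:symm}]
We use the standard structure theory in \citet{Hel}. Write $N=G/H$, with $G$ semisimple and simply connected, $\fg=\fh\oplus\fp$, and $\fp=T_oN$. A path from $o$ whose transported velocity is $\gamma'_t\in\fp$ ends at $\en(\gamma)o$. Hence $\Delta_N(M,\ell)$ is the supremum of $\dist(o,\en(\gamma)o)$ over $M$-null paths in $G$ with velocity in $\fp$ and length at most $2\ell$.

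The curvature of an orthonormal pair in $\fp$ is $-\langle(\ad X)^2Y,Y\rangle$, and $(\ad X)^2$ is symmetric on $\fp$. Since $\ad X$ exchanges $\fh$ and $\fp$, it follows that $\rho(X)\le\sqrt K|X|$. Thus $\Lambda(\gamma)\le2\kappa|\gamma|$, as before. Choose an orthonormal pair $X,Y$ whose curvature has absolute value $K$. By extremality, $(\ad X)^2Y=\mp KY$ and $(\ad Y)^2X=\mp KX$, with the upper sign in the compact case. So $(X/2\kappa,Y/2\kappa)$ is the image of $(e_3,e_1)$ under a homomorphism from $\mathfrak{su}(2)$ in the compact case, and the image of $(\sigma_3/2,\sigma_1/2)$ under a homomorphism from $\mathfrak{sl}_2(\R)$ otherwise.

In the compact case, the upper bound follows from Proposition~\ref{prop:spectral}. The lower bounds follow from Proposition~\ref{prop:su2} with endpoint $\exp(te_3)$, whose image moves $o$ a distance $t/2\kappa$ for small $t>0$.

In the noncompact cases, let $\varphi$ be the spin representation of $\fso(d,1)$ or the standard representation of $\mathfrak{sl}_d(\R)$. For $Z\in\fp$, the matrix $\varphi(Z)$ is Hermitian and traceless, and its extreme eigenvalues differ by at most $2\kappa|Z|$. Let $\ell=xM/\kappa$ and $n=M+1$, and let $g(\lambda)$ be the final value of the solution of $\frac d{dt}h=h\cdot i\lambda\varphi(\gamma'_t)$ starting at $I$. The function
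\[
U(\lambda)=\tfrac12\log\|g(\lambda)-I\|+\tfrac12\log\|g(\lambda)^{-1}-I\|
\]
is subharmonic and is at most $n\log|\lambda|+O(1)$ near $0$. Applying \eqref{eq:growth} to the path and its reversal gives $U(\lambda)\le\log2+2\kappa\ell|\Im\lambda|$. For real $\lambda$, the velocity $i\lambda\gamma'$ lies in the compact Lie algebra $\fh\oplus i\fp$. So for $s<4$ and $\tau=4\kappa\ell/s$, Proposition~\ref{prop:spectral} gives $U(\lambda)\le n\Psi(\tau\lambda/n)+C_s$ on $\R\setminus\{0\}$. In the lower half-plane, the function
\[
U(\lambda)-n\Psi(\tau\lambda/n)-(2\kappa\ell-\tau)|\Im\lambda|
\]
is subharmonic and bounded above, and is therefore at most $C_s$. Taking $\lambda=-i$, and letting $M\to\infty$ and then $s\to4$, we obtain $U(-i)\le M\zeta(x)+o(M)$. If $x<x_*$, one of the norms $\|g(-i)^{\pm1}-I\|$ tends to zero, and then the two are comparable. Since $g(-i)=\varphi(\en(\gamma))$ and the action on $N$ factors through $\varphi$, we conclude that $\dist(o,\en(\gamma)o)\le e^{M\zeta(x)+o(M)}$.

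For the lower bound, take $n=M$ and $a=xn$. Let $h(\delta)\in SL_2(\R)$ be the endpoint of the $n$-null path with velocity $-\frac12(a\sin\theta\,\sigma_3+\delta\cos n\theta\,\sigma_1)$ on $[-\pi,\pi]$, and let $F=hh^\top-I$. The corresponding path in $N$ has length at most $2(a+|\delta|)/\kappa$ and lies in a totally geodesic plane of curvature $-K$. It ends at distance $K^{-1/2}\log(1+\|F(\delta)\|)$ from $o$. We have $\|F(\delta)\|\le2e^{4a+4|\delta|}$ for complex $\delta$, and
\[
\|F'(0)\|=\Big|\int_{-\pi}^\pi\cosh\big(a(1+\cos\theta)\big)\cos n\theta\,d\theta\Big|=\pi I_n(a)\big(e^a+(-1)^ne^{-a}\big)=e^{n\zeta(x)+O(\log n)},
\]
by the asymptotic formula for the modified Bessel function \citep[10.41.3]{NIST}. Lemma~\ref{lem:bern} gives $\delta\in[-1,1]$ with $\|F(\delta)\|\ge e^{n\zeta(x)-O(\log n)}$. Using slightly smaller values of $x$ to absorb the extra length proves both remaining claims.
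\end{proof}

\subsection{Comparison with linear functionals}\label{ssec:linear}

The truncated signature kernel uses only linear functionals of $S_M$. Their critical level follows from classical approximation theory, and it can be larger.

\begin{proposition}
Let $\varphi$ be a finite-dimensional unitary representation of $\widetilde G$ with $b=\max_{|X|=1}\|\varphi(X)\|>0$. Consider the functions $\langle\varphi(\en(\gamma))p,q\rangle$, for unit vectors $p$ and $q$, on paths of length at most $\ell=xM/b$. If $x<1$, each is within $e^{-M\eta(x)}$ of a linear functional of $S_M$ in the uniform norm. If $x>1$, one of them is at distance at least $1-o(1)$ from every such functional.
\end{proposition}
\begin{proof}
By duality, the distance is the supremum of $|\sum_jc_j\langle\varphi(\en(\gamma_j))p,q\rangle|$ over finite families with $\sum|c_j|\le1$ and $\sum c_jS_M(\gamma_j)=0$. Scale all velocities by $\lambda$ and apply Lemma~\ref{lem:PL} to the logarithm of this quantity, with $\tau=b\ell$ and $n=M$. This proves the first claim.

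For the second, choose a unit vector $X$ and an eigenvector $p=q$ of $\varphi(X)$ with eigenvalue $ib$. On the paths of constant velocity $tX$, $|t|\le\ell$, our function is $e^{ibt}$, and a linear functional is a polynomial in $t$ of degree at most $M$. Suppose that such polynomials are within $1-\epsilon$ of $e^{ibt}$ for infinitely many $M$. By Bernstein's growth estimate for polynomials bounded on an interval, a subsequence converges to an entire function $f$ with $|f(t)|\le2e^{(b/x)|\Im t|}$. The spectrum of $f$ lies in $[-b/x,b/x]$, so $f(t)e^{-ibt}$ has mean zero on $\R$. This contradicts $|f(t)e^{-ibt}-1|\le1-\epsilon$.
\end{proof}

The standard representation of $SO(3)$ has $b=2\kappa$. Thus, between levels $\ell/2$ and $\ell$, the truncated signature determines the final rotation matrix, but no linear map recovers it uniformly. For $E_8$ with a bi-invariant metric, every nontrivial representation has $b\ge2\kappa$, so linear approximation in any representation misses Theorem~\ref{thm:main} by a factor of at least two.

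\section{Conclusion}

We have found the truncation level at which the signature of a path begins to determine its endpoint, together with the exponential rate of convergence beyond that level. Although the signature does not use the Lie bracket, the bracket sets the cost of using it, through the single number $\kappa$. The results are worst-case statements about exactly known signatures. We mention two questions that they leave open.

\begin{enumerate}
\item Just beyond the critical length, null paths reach every element of a root subgroup. In a group of higher rank, which elements are reached for a given ratio $\ell/M$? Theorem~\ref{thm:homotopy} shows that in $\mathrm{Spin}(d)$, $d\ge4$, there is at least one further transition.
\item For which other noncompact groups and manifolds is there a formula for the critical level? Theorem~\ref{thm:symm} shows that it depends on the sign of the curvature as well as its size.
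\end{enumerate}

\appendix

\section{An inequality for root systems}\label{apx:roots}

\begin{proof}[Proof of Lemma~\ref{lem:roots}]
Call a linear form \emph{live} if it does not vanish identically on $\fv$. If $\dim\fv=1$, let $\xi$ be a primitive vector of $Q$ spanning $\fv$. A single weight with $\mu(\xi)=1$ works, by \eqref{eq:coroot}. From now on let $\dim\fv\ge2$. We use two sufficient conditions.
\begin{enumerate}
\item[(A)] There are weights $\mu_j$, not all zero on $\fv$, whose sum vanishes on $\fv$ and whose pairwise differences agree on $\fv$ with roots. Then the $k$ live ones work. Indeed, if at $y\in\fv$ there are $p$ positive values with sum $t>0$ and $q$ negative values, then
\[
\rho(y)\ge\max_j\mu_j(y)-\min_j\mu_j(y)\ge\frac tp+\frac tq\ge\frac{4t}k=\frac2k\sum_j|\mu_j(y)| .
\]
\item[(B)] There are live weights $\mu_1,\mu_2$ such that $\mu_1\pm\mu_2$ both agree on $\fv$ with roots. These work, since $|\mu_1|+|\mu_2|=\max|\mu_1\pm\mu_2|$.
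\end{enumerate}
In types $A$ and $G_2$, the usual coordinates with sum zero satisfy (A). In types $B$, $C$, $D$ and $F_4$, the usual coordinates $y_i$ are weights and all $y_i\pm y_j$, $i\neq j$, are roots. Two coordinates are live, so (B) holds. For types $E_6$, $E_7$, $E_8$, let $R_0$ be the system of roots vanishing on $\fv$.

\emph{Case 1: $R_0$ contains no orthogonal pair.} Its Dynkin diagram is then both a complete graph and a forest, so $|R_0|\le6$. There are at least $66$, $120$, $234$ live roots, respectively. In the basis of simple roots, the sum of the positive roots and the highest root are as follows \citep[Plates V--VII]{Bour}.
\[
\begin{array}{c|l|l}
E_6&(16,22,30,42,30,16)&(1,2,2,3,2,1)\\
E_7&(34,49,66,96,75,52,27)&(2,2,3,4,3,2,1)\\
E_8&(92,136,182,270,220,168,114,58)&(2,3,4,6,5,4,3,2)
\end{array}
\]
The largest ratios of corresponding entries are $16$, $27$, $46$. Moving $y$ to the dominant chamber, we see that $\sum_{\nu\in R}|\nu(y)|$ is at most $32\rho(y)$, $54\rho(y)$, $92\rho(y)$. The family of all live roots therefore works.

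\emph{Case 2: $R_0$ contains an orthogonal pair.} The roots orthogonal to a given root form an irreducible system $A_5$, $D_6$, $E_7$, so $W$ is transitive on orthogonal pairs. The system $R$ contains $D_m=\{\pm y_i\pm y_j\}$ with $m=5,6,8$, and we may assume that the pair is $y_1\pm y_2$. Then $y_1=y_2=0$ on $\fv$. If two coordinates $y_i,y_j$ with $3\le i<j\le m$ are live, the roots $y_i+y_1$ and $y_j+y_1$ satisfy (B). Otherwise, we may assume that $y_1,\dots,y_{m-1}$ vanish on $\fv$. As $\dim\fv\ge2$, this excludes $E_8$. In $E_6$ and $E_7$ there is one further orthogonal coordinate $y_0$, and $\fv$ is the whole plane with coordinates $y_0,y_m$.

In $E_7$, the remaining roots are $\pm2y_0$ and $\pm y_0+\frac12\sum_{i=1}^6\pm y_i$, with a parity condition on the signs in the sum. Two of these restrict to $\frac12y_6\pm y_0$. Their sum and difference restrict to $y_6$ and $2y_0$, so (B) holds.

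In $E_6$, the remaining roots are $\pm(y_0+\frac12\sum_{i=1}^5\pm y_i)$, again with a parity condition, where $|y_0|^2=3/4$ and $|y_i|=1$ for $i\ge1$. The form $y_1+\frac23y_0$ has integer inner product with every root, so it is a weight. Subtracting two roots from it, we obtain three weights which restrict to $\frac23y_0$ and $-\frac13y_0\pm\frac12y_5$. They satisfy (A).
\end{proof}

\section{Passage through resonance}\label{apx:adiabatic}

\begin{proof}[Proof of Lemma~\ref{lem:adiabatic}]
We work on $[0,\pi/2]$, and constants depend only on $x_1$, $x_2$ and $\theta_1$. Put $h=a\sin\theta$ and $f_\pm=\cos n\theta\,e_1\pm\sin n\theta\,e_2$, so that $\Omega=he_3+\frac\delta2(f_++f_-)$.

We first remove the nonresonant term $f_-$. Let
\[
Y=k\,e_3\times f_-,\qquad k=-\frac\delta{2(h+n)} .
\]
Both $k$ and $k'$ are $O(\delta/n)$. The vector $\Ad(e^Y)w$ rotates with angular velocity
\[
\Omega+Y\times\Omega+\tfrac12Y\times(Y\times\Omega)+Y'+\tfrac12Y\times Y'+O(\delta^3/n^2).
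\]
We have $Y'=nkf_-+O(\delta/n)$ and $Y\times he_3=hkf_-$, and these terms cancel $\frac\delta2f_-$. The terms $Y\times\delta\cos n\theta\,e_1$, $Y\times(Y\times he_3)$ and $Y\times Y'$ are parallel to $e_3$ and of size $O(\delta^2/n)$. Apart from $he_3+\frac\delta2f_+$, everything else is $O(\delta/n+\delta^3/n^2)=O(n^{-1/5})$. Hence $v=\Ad(e^{-n\theta e_3}e^Y)w$ satisfies
\[
v'=\big(B+re_3+O(n^{-1/5})\big)\times v,\qquad B=(h-n)e_3+\frac\delta2e_1,\qquad r=O(\delta^2/n).
\]

Write $b=B/|B|=\cos\psi\,e_3+\sin\psi\,e_1$. We show that $b\cdot v$ is almost constant. The zero $\theta_0=\arcsin(n/a)$ of $h-n$ is bounded away from $\pi/2$, so $|B|\ge c(n|\theta-\theta_0|+\delta)$. Consequently,
\[
\int|B|^{-1}d\theta=O(n^{-1}\log n),\qquad\int|B|^{-3}d\theta=O(n^{-1}\delta^{-2}).
\]
Now
\[
(b\cdot v)'=b'\cdot v+r\,b\cdot(e_3\times v)+O(n^{-1/5}).
\]
Since $|b\times e_3|=\delta/(2|B|)$, the integral of the absolute value of the middle term is $O(\delta^3n^{-2}\log n)=o(1)$. For the first term, $b'=\psi'\,e_2\times b$, and so
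\[
b'\cdot v=q\,e_2\cdot(B\times v)=q\,e_2\cdot v'+O(|q|\delta^2/n),\qquad q=\frac{\psi'}{|B|}=-\frac{\delta h'}{2|B|^3}.
\]
As $\int|q|=O(1/\delta)$, the error integrates to $O(\delta/n)$. The function $h'$ is monotone and $O(n)$, and $|B|^{-3}$ is unimodal and $O(\delta^{-3})$. Thus the supremum and the total variation of $q$ are $O(n/\delta^2)=o(1)$. Integration by parts shows that the integral of $q\,e_2\cdot v'$ over any subinterval is $o(1)$.

At $\theta=0$, we have $v=e_3+o(1)$ and $b=-e_3+o(1)$. Hence $b\cdot v=-1+o(1)$ throughout. On $[\theta_1,\pi/2]$ we have $h-n\ge cn$, so $b=e_3+o(1)$. On that interval, the unit vector $v$ therefore tends to $-e_3$, and so does $w$.
\end{proof}

\end{document}
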